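\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Level Density and Self-Ordering of the Soft Elastic Net
Feature Map in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A formal calculation of Claussen and Schuster predicts that the
one-dimensional Elastic Net approaches the optimal magnification
exponent~1 when its springs are soft, but their simulations became
unstable in this regime. We prove that stability forces the exponent~1,
in every dimension. The stimulus density is smooth and positive on a
compact convex set. If the resolution length $\sigma$ tends to zero while
exceeding the neuron spacing by a logarithmic factor, and the spring
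tension is $o(1/\ln(1/\sigma))$, then every stable state reproduces the
stimulus density, down to the scale $\sigma$ away from the boundary.
For log-concave densities and lattice layers of size polynomial in
$1/\sigma$, with springs that are not too weak, these states are also
ordered, in the sense that the mean square distance between the weights
of adjacent neurons tends to zero. Serial learning with a suitably
decreasing rate almost surely converges to a stable state from almost
every initial condition. The parameters can be chosen without knowledge
of the density.
\end{abstract}

\noindent
A self-organizing feature map has two tasks. Adjacent neurons should
come to respond to similar stimuli, and each region of input space should
receive neurons in proportion to its probability. Both properties should
arise by themselves, from a disordered initial state and a random
sequence of stimuli. For the algorithm of Kohonen \cite{kohonen}, the
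classical ordering proofs concern a chain of neurons on an interval
\cite{cfp}, and already there the neuron density is not proportional to
the stimulus density \cite{ritter}.

Claussen and Schuster \cite{cs} examined the Elastic Net as an alternative
and formulated it as a serial learning rule. They left open what happens
in higher dimensions, and they found it hard to reconcile an optimal
density with stability. In this paper we show that, with soft springs
and a suitable resolution length, their rule asymptotically solves the
second task for every smooth positive density on a convex body of any
dimension. For log-concave densities it also solves the first task, in
the mean square sense. We never compute the final state. Both properties
are deduced from the fact that it is stable.

\section{The Elastic Net and its Stable States}

Throughout, the input space $\Omega\subset\mathbb R^d$ is compact and
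convex with nonempty interior. The stimulus density $P$ on $\Omega$ is
the restriction of a positive $C^\infty$ function. The neural layer is a
graph with $N$ neurons and degrees at most $g$. Its edges are called
bonds, and $i\sim j$ means that $i$ and $j$ are adjacent. A state is a
family of weight vectors $w=(w_1,\dots,w_N)\in\Omega^N$. For a resolution
length $0<\sigma\le1/2$ put
\[
Z(v)=\sum_i e^{-|v-w_i|^2/2\sigma^2},\qquad
\pi_i(v)=\frac{e^{-|v-w_i|^2/2\sigma^2}}{Z(v)},\qquad
p_i=\int_\Omega P\pi_i\,dv .
\]
Thus $\pi_i(v)$ is the probability that neuron $i$ responds to the
stimulus $v$, and $p_i$ is its firing probability. The energy of Durbin
and Willshaw \cite{dw}, with spring constant $\kappa\ge0$, is
\begin{equation}\label{energy}
E(w)=-\sigma^2\int_\Omega P\ln Z\,dv
+\frac\kappa2\sum_{\rm bonds}|w_i-w_j|^2 .
\end{equation}
With $Lw_i=\sum_{j\sim i}(w_j-w_i)$, the serial rule of \cite{cs} is
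\begin{equation}\label{rule}
w_i\ \longleftarrow\ w_i+\eta_t\big[\pi_i(v_t)(v_t-w_i)+\kappa Lw_i\big],
\qquad i=1,\dots,N,
\end{equation}
where the stimuli $v_t$ are independent with density $P$. No neuron is
held fixed. The mean of the bracket is $-\nabla_{w_i}E$.

We call a state \emph{stable} if $\nabla E=0$ and the Hessian of $E$ is
positive semidefinite. This includes all local minima, however high
their energy. We measure the strength of the springs in a state by its
\emph{tension}
\begin{equation}\label{beta}
\beta=\max_i\frac{\kappa}{p_i}\sum_{j\sim i}
\Big(1+\frac{|w_i-w_j|^2}{\sigma^2}\Big).
\end{equation}
The letters $c,C$ denote positive constants that depend only on $\Omega$
and $P$. Since $Z\le N$, every state has $p_i\ge c\sigma^d/N$, and
therefore
\begin{equation}\label{apriori}
\beta\le C\kappa gN/\sigma^{d+2}.
\end{equation}
So the tension can be made small in all states at once by the choice
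of~$\kappa$.

\section{Magnification Factor and Neighbourhood Preservation}

The magnification factor $M$, or level density, is the number of weight
vectors per unit volume of input space. A law $M\propto P^\rho$ is optimal
for information transfer when $\rho=1$. Ritter and Schulten \cite{ritter}
found $\rho=2/3$ for the Kohonen chain, and optimal vector quantizers have
$\rho=d/(d+2)$ \cite{gl}. Modified rules that shift the exponent have been
analysed in continuum approximations \cite{wrk,vc}. For an Elastic Net
chain with spacing $J=1/M$, a saddle point expansion \cite{cs} gives the
local exponent $(1+\kappa J/\sigma^2P)^{-1}$. In that setting
$p_i\approx PJ$, so the quantity maximized in (\ref{beta}) is about
$2(1+\sigma^2/J^2)$ times the parameter $\kappa J/\sigma^2P$.

Such calculations presuppose a smooth arrangement of the weights, which
cannot be taken for granted. For $\kappa=0$, minimizing (\ref{energy})
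means fitting a Gaussian mixture with equal weights \cite{dsy}, and this
problem can have very bad local optima \cite{jin}. Their structure is
known for well separated sources \cite{chen}. For mixture sources on the
line they disappear if the mixture weights are also learned \cite{bb},
but the rule (\ref{rule}) does not have this freedom.

In the next two theorems $\Omega$ and $P$ are fixed, while $N$, $\sigma$,
$\kappa$, the layer and the state vary along a sequence.

\begin{theorem}[Exponent 1]\label{thm1}
Consider any sequence of stable states with $\sigma\to0$ and
\begin{equation}\label{soft}
\delta\ln(1/\sigma)\to0,\qquad\text{where}\quad
\delta=\beta+\frac1{N\sigma^d}.
\end{equation}
\begin{itemize}
\item[(a)] Eventually $c\le Np_i\le C$ for all neurons.
\item[(b)] Let $x\in\Omega$ vary so that
$\dist(x,\partial\Omega)/\sigma\to\infty$. For every fixed $R>0$, the ball
$B=B(x,R\sigma)$ contains $(1+o(1))NP(x)|B|$ weights. If $x=w_i$, then
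$Np_i\to1$.
\item[(c)] The empirical distribution of the weights converges weakly to
$P$, and $-\sum_ip_i\ln p_i=\ln N-o(1)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Self-ordering]\label{thm2}
In the situation of Theorem~\ref{thm1}, suppose that $P$ is log-concave,
that the layers are subgraphs of $\mathbb Z^m$ for a fixed $m$, and that
\[
\kappa N^2\sigma^d\to\infty,\qquad \ln N=O(\ln(1/\sigma)).
\]
Then
\begin{equation}\label{order}
\frac1N\sum_{\rm bonds}|w_i-w_j|^2\to0 .
\end{equation}
\end{theorem}

The dimensions $m$ and $d$ need not agree. For a grid with independent
random weights the left side of (\ref{order}) is of order one, and by
Theorem~\ref{thm1} its decay is not caused by a contraction of the net.

\begin{theorem}[Learning]\label{thm3}
Fix the layer, $\sigma$ and $\kappa$. Let $\eta_t=\eta_0(t+1)^{-\vartheta}$
with $3/4<\vartheta\le1$ and $0<\eta_0<1/(1+2\kappa g)$. For Lebesgue almost
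every initial state in $\Omega^N$, the rule (\ref{rule}) converges almost
surely to a stable state.
\end{theorem}

By (\ref{apriori}), one choice of parameters serves for all densities.

\begin{corollary}
Take layers in a fixed $\mathbb Z^m$, $\kappa=N^{-3/2}$,
$\sigma=N^{-1/(2d+5)}$, learning rates as in Theorem~\ref{thm3}, and
initial states with any absolutely continuous law on $\Omega^N$. Almost
surely the learned states satisfy (a)--(c) as $N\to\infty$. If $P$ is
log-concave, they also satisfy (\ref{order}).
\end{corollary}

We know of no earlier proof, for a feature map in dimension $d\ge2$, that
learning from a disordered state produces both properties.

\section{Magnification Exponent of the Stable States}\label{sec3}

In this section we prove Theorem~\ref{thm1}. We measure lengths in units
of $\sigma$ and keep the letters $\Omega$, $P$, $w_i$, without
renormalizing $P$. Then $c\le P\le C$, the $j$th derivatives of $P$ are
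$O(\sigma^j)$, and $\int_\Omega P=\sigma^{-d}$. Put $z_i=w_i-v$,
$k=\kappa/\sigma^d$, and
\[
q_i=\int_\Omega P\pi_i=\frac{p_i}{\sigma^d},\qquad
F_i=\int_\Omega P\pi_iz_i,\qquad
a_i=\int_\Omega P\pi_i(|z_i|^2-d).
\]
We may assume $\beta\le1$. Stationarity and (\ref{beta}) give
\begin{equation}\label{first}
F_i=kLw_i,\qquad k\sum_{j\sim i}(1+|w_i-w_j|^2)\le\beta q_i,\qquad
|F_i|\le\beta q_i .
\end{equation}
Now displace each $w_i$ by a real multiple $\xi_i$ of one coordinate vector,
and add the second variations of $E$ over the $d$ coordinates. Stability
gives
\begin{equation}\label{second}
\sum_i\xi_i^2a_i\le\int_\Omega P\Big|\sum_i\xi_i\pi_iz_i\Big|^2
+dk\sum_{\rm bonds}(\xi_i-\xi_j)^2 .
\end{equation}
This is a form of the splitting criterion of deterministic annealing
\cite{dsy,rose}. With $u=\ln Z$, differentiation of $Z$ yields
\begin{equation}\label{moments}
\sum_i\pi_iz_i=\nabla u,\qquad
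\sum_i\pi_i\,z_i\otimes z_i=I+\nabla^2u+\nabla u\otimes\nabla u .
\end{equation}

Our aim is to show that $h=\ln(Z/P)$ is almost constant. At the outset the
weights might form dense clusters separated by voids. We therefore begin
where $Z$ is largest and show that the dense region cannot end.

\paragraph{Receptive fields.}
Let $\langle\cdot\rangle_i$ be the average over $\Omega$ with density
$P\pi_i/q_i$. Put $s_i=\max_\Omega\pi_i$ and $\bar v_i=\langle v\rangle_i$.
From (\ref{first}), and from (\ref{second}) for a single neuron,
\begin{equation}\label{single}
|\bar v_i-w_i|\le1,\qquad (1-s_i)\langle|z_i|^2\rangle_i\le d(1+\beta).
\end{equation}
The first lemma adapts classical facts on log-concave functions
\cite{fradelizi}.

\begin{lemma}\label{lem1}
We have $s_i\le C/Z(\bar v_i)$, and $\sum_{w_i\in B}s_i\le C$ for every unit
ball $B$. If $s_i\le1/2$, then $\pi_i\le Cs_ie^{-c|z_i|}$ on $\Omega$.
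\end{lemma}

\begin{proof}
The function $1/\pi_i$ is a sum of exponentials of affine functions. Hence
$\psi=\ln(s_i/\pi_i)$ is convex, and its minimum on $\Omega$ is $0$,
attained at some $v_*$. The sets $K_t=\{v\in\Omega:\psi\le t\}$ satisfy
\begin{equation}\label{level}
K_t\subset v_*+t(K_1-v_*)\qquad(t\ge1).
\end{equation}
So $|K_t|\le t^d|K_1|$ and $\int_\Omega(1+\psi)e^{-\psi}\le C|K_1|$. It
follows that the density of $\langle\cdot\rangle_i$ is comparable to
$e^{-\psi}/|K_1|$ and that $\langle\psi\rangle_i\le C$. Jensen's inequality
gives $\psi(\bar v_i)\le C$, whence
$s_i\le C\pi_i(\bar v_i)\le C/Z(\bar v_i)$. If a unit ball contains $n$
weights, each of them has $Z(\bar v_i)\ge cn$. This gives the second claim.

If $s_i\le1/2$, then by (\ref{single}) the mean of $|v-w_i|^2$ over $K_1$
is at most $C$. For $y\in K_1$ the set $(y+K_1)/2$ lies in $K_1$ and has
volume $2^{-d}|K_1|$. So the mean of $|(y+v)/2-w_i|^2$ over $v\in K_1$ is
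also bounded, and $|y-w_i|\le C$ by the triangle inequality. Now
(\ref{level}) gives $|z_i|\le C\max(1,\psi)$, which is the last claim.
\end{proof}

Let $Z_*=\max_\Omega Z$. A unit ball contains at most $CZ_*$ weights, so
$Z_*\ge cN\sigma^d$. For $A>1$ define the dense region
\[
G_A=\{v\in\Omega:Z(v)\ge Z_*/A\}.
\]
Constants that may depend on $A$ are written $C_A$. It is essential that
the constants $C$ do not depend on $A$.

\begin{lemma}\label{lem2}
Let $\delta$ be small enough, depending on $A$. Then
$\sum_i\pi_i(1+|z_i|)^3\le C$ on $G_A$. Every neuron with $w_i\in G_A$ has
$s_i\le1/2$ and $a_i\le C_A\delta q_i$.
\end{lemma}

\begin{proof}
Let $v\in G_A$. By the bound on the number of weights in unit balls, there
is $R=R(A)$ with $\sum_{|z_i|>R}\pi_i(1+|z_i|)^3\le1/2$. In particular at
least $Z_*/2A$ weights lie within distance $R$ of $v$. Each of them has
$Z(\bar v_i)\ge e^{-(2R+1)^2/2}Z_*/2A$, so $s_i\le C_A\delta\le1/2$. By
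Lemma~\ref{lem1} they contribute at most
$C\sum_is_ie^{-c|z_i|}(1+|z_i|)^3\le C$ to the sum. Taking $v=w_i$ and using
(\ref{single}), we get $a_i\le2d(\beta+s_i)q_i\le C_A\delta q_i$.
\end{proof}

Thus $|\nabla u|\le C$ on $G_A$. For a ball $B\subset G_A$ of radius
$2r\ge2$, the two lemmas also give
\begin{equation}\label{local}
\int_\Omega\sum_i\pi_i(1+|z_i|)^3\big(1_B(v)+1_B(w_i)\big)\,dv\le Cr^d,
\qquad \sum_{w_i\in B}q_i\le Cr^d .
\end{equation}

\paragraph{Balance of forces.}
Fix a smooth probability density $\theta$ with compact support in the open
unit ball, and put $h_r(x)=\int h(x+ry)\theta(y)\,dy$.

\begin{lemma}\label{lem3}
If $\delta$ is as in Lemma~\ref{lem2}, $r\ge1$ and $B=B(x,2r)\subset G_A$,
then
\[
|\nabla_xh_r(x)|+|\partial_rh_r(x)|\le C/r^2+C_A\delta/r .
\]
\end{lemma}

\begin{proof}
Note that $r\le C/\sigma$. Let $0\le\chi\le1$ be supported in $B$, equal to
$1$ on $B(x,r)$, with $|\nabla\chi|\le C/r$. Lemma~\ref{lem2} gives
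$\sum_i\chi(w_i)a_i\le C_A\delta r^d$. By (\ref{local}), replacing
$\chi(w_i)$ by $\chi(v)$ under the integral that defines $a_i$ costs at most
$Cr^{d-1}$. By (\ref{moments}) the sum then becomes
$\int P\chi(\Delta u+|\nabla u|^2)$. An integration by parts bounds the
term with $\Delta u$ by $Cr^{d-1}$. Hence
\begin{equation}\label{cacc}
\int_{B(x,r)}|\nabla u|^2\le Cr^{d-1}+C_A\delta r^d .
\end{equation}

Each derivative to be estimated equals $r^{-d-1}\int Y\cdot\nabla h$, where
$Y(x+ry)$ is $r\theta(y)$ times a coordinate vector or times $y$. The field
$\phi=Y/P$ is supported in $B(x,r)$, with $|\nabla\phi|\le C$ and
$|\nabla^2\phi|\le C/r$. By (\ref{first}) and (\ref{local}),
\[
\Big|\sum_i\phi(w_i)\cdot F_i\Big|
=k\Big|\sum_{\rm bonds}(\phi(w_i)-\phi(w_j))\cdot(w_i-w_j)\Big|
\le C\beta r^d .
\]
On the left we expand $\phi(w_i)=\phi(v)+\nabla\phi(v)z_i+O(|z_i|^2/r)$.
The remainder vanishes unless $v$ or $w_i$ lies in $B$. By (\ref{local})
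and (\ref{moments}),
\[
\Big|\int P\big[\phi\cdot\nabla u+\operatorname{div}\phi
+\nabla\phi:(\nabla^2u+\nabla u\otimes\nabla u)\big]\Big|
\le Cr^{d-1}+C\beta r^d .
\]
The first two terms integrate to $\int Y\cdot\nabla h$. The term with
$\nabla^2u$ is bounded by $Cr^{d-1}$ after an integration by parts, and the
last term is controlled by (\ref{cacc}).
\end{proof}

\paragraph{The dense region fills the input space.}
Choose $x_*\in\Omega$ with $Z(x_*)=Z_*$, and a ball
$B(x_1,2r_1)\subset\Omega$ with $r_1=c/\sigma$. For $0\le t\le1$ the set
$\Omega_t=x_*+t(\Omega-x_*)$ contains $B(x_t,2tr_1)$, where
$x_t=x_*+t(x_1-x_*)$.

Suppose that $\Omega_t\subset G_A$ and $tr_1\ge1$. For $x\in\Omega_t$ and
$r\le tr_1$ put $x(r)=x+r(x_t-x)/(tr_1)$. By convexity
$B(x(r),2r)\subset\Omega_t$, and $|x'(r)|\le C$. Integrating
Lemma~\ref{lem3} along this family of balls gives
\begin{equation}\label{chain}
|h_R(x(R))-h_{tr_1}(x_t)|\le C/R+C_A\delta\ln(1/\sigma)
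\qquad(1\le R\le tr_1).
\end{equation}
We take $R=1$ and use $|\nabla h|\le C$ on $\Omega_t$. This shows that the
oscillation of $u$ on $\Omega_t$ is at most $C_1+C_A\delta\ln(1/\sigma)$,
with $C_1$ independent of $A$. If $tr_1<1$, the gradient bound alone gives
the same conclusion.

Now fix $A=e^{C_1+2}$. By (\ref{soft}), eventually
$C_A\delta\ln(1/\sigma)\le1$. Then $\Omega_t\subset G_A$ implies
$Z\ge eZ_*/A$ on $\Omega_t$. The set of $t$ with $\Omega_t\subset G_A$ is
therefore open and closed in $[0,1]$, and it contains $0$. Hence
$G_A=\Omega$.

Since $cN\le\int_\Omega Z\le CN$, we conclude that
\begin{equation}\label{bounds}
cN\sigma^d\le Z\le CN\sigma^d\ \text{ on }\Omega,\qquad
c\le N\sigma^dq_i\le C .
\end{equation}
This proves (a). It also shows that unit balls contain at most $CN\sigma^d$
weights, so that $\sum_{|z_i|\ge t}\pi_i\le Ce^{-t^2/4}$ on $\Omega$. Because
\begin{equation}\label{mgf}
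\sum_i\pi_i(v)e^{y\cdot z_i}=e^{|y|^2/2+u(v+y)-u(v)},
\end{equation}
the derivatives of $u$ are polynomials in the moments of $z_i$ under
$\pi_i(v)$, and conversely. Hence each derivative of $h$ is bounded on
$\Omega$, uniformly along the sequence.

\paragraph{An identity between widths and forces.}
The next lemma expresses the excess widths $a_i$ of the receptive fields
through a positive term and the forces $F_i$. It completes the present
proof and is also the source of self-ordering.

Fix a bounded open set $D$, and let $x$ and $r\to\infty$ vary along the
sequence with $x+rD\subset\Omega$. A \emph{test function} is a function
$\phi(v)=\phi^0((v-x)/r)$, where $\phi^0$ may vary along the sequence but is
supported in a fixed compact subset of $D$ and is uniformly bounded in each
$C^j$ norm. Since $r=O(1/\sigma)$, this class is preserved by $r\nabla$ and
by multiplication with $P$, $1/P$ or derivatives of $\ln P$. Constants in
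$O(\cdot)$ may now depend on $D$, the test function and the orders of
expansion.

\begin{lemma}\label{lem4}
Suppose that $a_i\le\gamma q_i$ and $|F_i|\le r\gamma q_i$ for all $i$, where
$\gamma>0$ may vary along the sequence. Then for every test function $\phi$
and every fixed $n$,
\[
\sum_i\phi(w_i)a_i=\int P\phi|\nabla h|^2
+\sum_i\frac{\nabla(P\phi)}{P}(w_i)\cdot F_i
+O(\gamma r^{d-1/2}+r^{-n}).
\]
\end{lemma}

\begin{proof}
Let $T\phi(v)=\sum_i\pi_i(v)\phi(w_i)$. By definition,
\[
\sum_i\phi(w_i)F_i=\int_\Omega e^{-h}\nabla(Z\,T\phi),\qquad
\sum_i\phi(w_i)a_i=\int_\Omega e^{-h}\Delta(Z\,T\phi).
\]
We integrate by parts. The distance from $\supp\phi$ to $\partial\Omega$ is
at least a fixed multiple of $r$, and a convex surface has area $O(R^{d-1})$
in any ball of radius $R$. So by (\ref{bounds}) the boundary terms decay
faster than any power of $r$. For fixed $l\ge2$ we get
\begin{align}
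\sum_i\phi(w_i)F_i&=\int_\Omega P\,T\phi\,\nabla h+O(r^{d-l}),\label{idF}\\
\sum_i\phi(w_i)a_i&=\int_\Omega P\,T\phi\,(|\nabla h|^2-\Delta h)
+O(r^{d-l}).\label{ida}
\end{align}

Taylor's formula gives
$T\phi=\sum_{|\alpha|<l}\mu_\alpha\partial^\alpha\phi/\alpha!+\mathcal R$,
where $\mu_\alpha=\sum_i\pi_iz_i^\alpha$. The remainder for neuron $i$ is
$O(r^{-l}|z_i|^l)$ and vanishes unless $\dist(v,\supp\phi)\le|z_i|$. Hence
$\int_\Omega|\mathcal R|=O(r^{d-l})$.

By (\ref{mgf}), $\mu_\alpha$ is a polynomial in the derivatives of
$u=\ln P+h$ of orders $1$ to $|\alpha|$. Let $\mu^0_\alpha$ be the same
polynomial in the derivatives of $\ln P$, and put
\[
T_0\phi=\sum_{|\alpha|<l}\mu^0_\alpha\partial^\alpha\phi/\alpha!,\qquad
U_l=\sum_{1\le|\alpha|\le l}|\partial^\alpha h| .
\]
Then
\begin{equation}\label{TT}
T\phi=T_0\phi+O(U_l/r)\,1_{\supp\phi}+\mathcal R .
\end{equation}
Moreover $T_0=I+S/r$, where the differential operator $S$ preserves test
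functions. Define the vector valued test function
\[
\Psi=\sum_{j=0}^{l-1}(-S/r)^j\,\frac{r\nabla(PT_0\phi)}{P}.
\]
It is supported in $\supp\phi$ and satisfies
$T_0\Psi=r\nabla(PT_0\phi)/P+O(r^{-l})$.

Insert (\ref{TT}) into (\ref{ida}), and replace $T_0\phi$ by $\phi$ in the
term with $|\nabla h|^2$. The other term is
\[
-\int P\,T_0\phi\,\Delta h=\frac1r\int P\,T_0\Psi\cdot\nabla h+O(r^{d-l}),
\]
and to this we apply (\ref{TT}) and (\ref{idF}) with the components of
$\Psi$. The result is
\begin{equation}\label{pre}
\sum_i\phi(w_i)a_i=\int P\phi|\nabla h|^2+\frac1r\sum_i\Psi(w_i)\cdot F_i
+O\Big(\frac1r\int_{\supp\phi}U_l^2+r^{d-l}\Big).
\end{equation}

We claim that for $n=0,\frac12,1,\dots$, every compact $K\subset D$ and
every $l$,
\begin{equation}\label{boot}
\int_{x+rK}U_l^2=O(\gamma r^{d+1/2}+r^{d-n}).
\end{equation}
For $n=0$ this holds because $U_l$ is bounded. Assume it for $n$. Let $\chi$
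be a test function equal to $1$ near $x+rK$, and use (\ref{pre}) with
$\phi=\chi^2$ and $l\ge n+2$. The $q_i$ with $w_i\in\supp\phi$ sum to
$O(r^d)$, so the hypotheses give
\[
\|\chi\nabla h\|_{L^2}^2=O(r^d\omega),\qquad\omega=\gamma+r^{-n-1}.
\]
Also $\|\chi\nabla h\|_{H^s}^2=O(r^d)$ for every $s$. Interpolation between
these Sobolev norms gives $\|\chi\nabla h\|_{H^j}^2=O(r^d\omega^{1-j/s})$.
For given $j$ and large $s$ we have $\omega^{-j/s}\le r^{1/2}$. This proves
(\ref{boot}) for $n+\frac12$.

Finally we insert (\ref{boot}) into (\ref{pre}), with $n$ and $l$ large, and
use $\Psi=r\nabla(P\phi)/P+O(1/r)$. This last replacement costs
$O(\gamma r^{d-1})$.
\end{proof}

\paragraph{The level density.}
Let $\dist(x,\partial\Omega)\to\infty$. Take for $D$ the unit ball, and let
$r\to\infty$ so slowly that $B(x,r)\subset\Omega$ and $\delta r^d\to0$. By
Lemma~\ref{lem2} and (\ref{first}), Lemma~\ref{lem4} applies with
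$\gamma=C\delta$. With a cutoff function $\phi\ge0$ it gives
$\int_{B(x,r/2)}|\nabla h|^2\to0$. Since $\nabla^2h$ is bounded,
$\nabla h\to0$ uniformly within any fixed distance of $x$.

Put $\bar h=h_{r_1}(x_1)$. Then (\ref{chain}) with $t=1$ shows
$\limsup|h(x)-\bar h|\le C/R$ for every $R$. So $h(x)-\bar h\to0$.

As the points $x$ were arbitrary, this convergence is uniform outside the
boundary layer of width $\sigma^{-1/2}$. That layer has relative volume
$o(1)$ and contains $o(N)$ weights. Together with (\ref{bounds}), this shows
that $\int_\Omega Z$ is asymptotic both to $e^{\bar h}\sigma^{-d}$ and to
$(2\pi)^{d/2}N$. Therefore
\begin{equation}\label{law}
Z(x)=(1+o(1))\,(2\pi)^{d/2}N\sigma^dP(x)
\qquad\text{whenever }\dist(x,\partial\Omega)\to\infty .
\end{equation}
For $x=w_i$, dominated convergence in
$q_i=\int_\Omega e^{-|z_i|^2/2}P/Z$ gives $Np_i\to1$.

Next consider the counting measure of the points $w_i-x$, divided by
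$N\sigma^dP(x)$. It is uniformly bounded on unit balls. By (\ref{law}), the
convolution of any vague limit with the standard Gaussian equals $1$. The
Fourier transform of the Gaussian has no zeros, so the limit is Lebesgue
measure. This proves (b).

From (a) and (b) we get $\sum_i|p_i-1/N|\to0$ and $\sum_ip_i\ln(Np_i)\to0$.
In the original units,
$\sum_ip_if(w_i)=\int P\sum_i\pi_if(w_i)\to\int Pf$ for continuous $f$, by
the Gaussian tail bound after (\ref{bounds}). This proves (c). \qed

\section{Self-Ordering for Log-Concave Densities}

We now prove Theorem~\ref{thm2}. The idea is that long bonds must be held
apart by the stimuli. By Lemma~\ref{lem4} this widens the receptive fields,
and a small patch of the layer can then lower the energy by moving as a
whole. In this section constants may also depend on $m$.

By (\ref{bounds}) and the lower bound on $\kappa$,
\begin{equation}\label{overlap}
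\int_\Omega P\pi_i^2|z_i|^2\le\frac{C}{(N\sigma^d)^2}
=\frac{Ck}{\kappa N^2\sigma^d}=o(k)
\end{equation}
uniformly in $i$. So (\ref{second}) gives $a_i\le Ck$, and (\ref{first})
gives $|F_i|\le Ck/\sigma$. We may thus apply Lemma~\ref{lem4} with $x=0$,
$r=1/\sigma$, $\gamma=C\kappa N$, and with $D$ the interior of the original
input space. Its error term is $o(kN)$ for large $n$. Indeed
$\gamma r^d=CkN$, and eventually $kN\ge1/N$, which is at least a fixed power
of $\sigma$.

From now on $\Omega$, $P$ and the $w_i$ are in the original units, while the
numbers $a_i$ and $k$ keep their values. Write $P=e^{-V}$. We drop the
nonnegative integral in Lemma~\ref{lem4}. For each fixed smooth $\phi\ge0$
with compact support in the interior of $\Omega$, this gives
\begin{equation}\label{lower}
\frac1N\sum_i(\nabla\phi-\phi\nabla V)(w_i)\cdot Lw_i
\le\frac1{kN}\sum_i\phi(w_i)a_i+o(1).
\end{equation}

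To bound the right side, partition $\mathbb Z^m$ into cubes of fixed side
$b$. By averaging over translations of the partition, we can arrange that
at most $mN/b$ bonds join different cubes. Let $\xi$ be a smooth function.
Apply (\ref{second}) with $\xi_i=\xi(w_i)$ in one cube and $\xi_i=0$
elsewhere, and sum over the cubes. By the Cauchy--Schwarz inequality and
(\ref{overlap}), the integrals sum to $o(kN)$. Hence
\begin{equation}\label{upper}
\frac1{kN}\sum_i\xi(w_i)^2a_i
\le\frac dN\sum_{\rm bonds}(\xi(w_i)-\xi(w_j))^2
+\frac{C\max_\Omega\xi^2}{b}+o(1).
\end{equation}

Give mass $1/N$ to $(w_i,w_j)$ for every ordered pair $i\sim j$, and let $\nu$
be any subsequential weak limit of these measures on $\Omega\times\Omega$.
It is symmetric, and by Theorem~\ref{thm1}(c) its marginals have density at
most $2mP$. We must show that $\int|x-y|^2d\nu=0$. Define
\[
\Lambda(\phi)=\int(\nabla\phi-\phi\nabla V)(x)\cdot(y-x)\,d\nu(x,y).
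\]
Combining (\ref{lower}) and (\ref{upper}), and then letting $b\to\infty$,
we obtain
\begin{equation}\label{key}
\Lambda(\xi^2)\le\frac d2\int(\xi(x)-\xi(y))^2\,d\nu
\end{equation}
for all smooth $\xi$ with compact support in the interior of $\Omega$.

The restriction on the support can be removed because $\Omega$ is convex.
The signed distance to $\partial\Omega$, counted positive inside, is
concave. By mollification there is a smooth concave $\varrho_\varepsilon$
within $\varepsilon$ of it. Let $\Theta$ be smooth and nondecreasing, equal
to $0$ below $2$ and to $1$ above $3$, and put
$\chi=\Theta(\varrho_\varepsilon/\varepsilon)$. For $x,y\in\Omega$, concavity
gives
\[
\nabla\chi(x)\cdot(y-x)\ge
\Theta'\Big(\frac{\varrho_\varepsilon(x)}\varepsilon\Big)\,
\frac{\varrho_\varepsilon(y)-\varrho_\varepsilon(x)}{\varepsilon}
\ge-4\,\Theta'\Big(\frac{\varrho_\varepsilon(x)}\varepsilon\Big).
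\]
The right side is bounded and vanishes unless
$\dist(x,\partial\Omega)\le4\varepsilon$. Apply (\ref{key}) to $\chi\xi$ and
let $\varepsilon\to0$. The term containing $\nabla\chi$ has nonnegative lower
limit, and the other terms converge by dominated convergence. So
(\ref{key}) holds for all smooth $\xi$.

We now test with constants and their perturbations, a device familiar from
the theory of stable minimal surfaces \cite{fcs}. The choice $\xi=1$ and
the symmetry of $\nu$ give
\[
0\ge\Lambda(1)=\int\big[V(y)-V(x)-\nabla V(x)\cdot(y-x)\big]\,d\nu .
\]
The integrand is nonnegative since $V$ is convex. Hence $\Lambda(1)=0$, and
$\nabla V(x)\cdot(y-x)=V(y)-V(x)$ holds $\nu$-almost everywhere.

Next take $\xi=1+t\phi$ in (\ref{key}). This gives
$2t\Lambda(\phi)\le O(t^2)$ for both signs of $t$, so $\Lambda(\phi)=0$ for
every smooth $\phi$. In particular
\[
0=\Lambda(V)=\int(1-V(x))(V(y)-V(x))\,d\nu
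=\frac12\int(V(x)-V(y))^2\,d\nu .
\]
Thus $\nabla V(x)\cdot(y-x)=0$ almost everywhere, and finally
\[
0=\Lambda(|\cdot|^2)=\int2x\cdot(y-x)\,d\nu=-\int|x-y|^2\,d\nu .
\]
This proves Theorem~\ref{thm2}. \qed

\section{Convergence of Serial Learning}

It remains to prove Theorem~\ref{thm3}. Write (\ref{rule}) as
$w^{t+1}=w^t+\eta_tf(w^t,v_t)$, and put $X_t=f(\cdot,v_t)+\nabla E$. Each new
weight is a convex combination of old weights and the stimulus, so
$w^t\in\Omega^N$ for all $t$.

We use the following case of a theorem of Tadi\'c
\cite[Theorem~2.1]{tadic}. Let $E$ be real analytic, $\eta_t\to0$ and
$\sum\eta_t=\infty$. Suppose that for some $s>1$ the series
$\sum_t\eta_t(\sum_{\tau<t}\eta_\tau)^sX_t(w^t)$ converges almost surely.
Then bounded trajectories converge almost surely to a stationary point.
Our $E$ is analytic, and the $X_t(w^t)$ are bounded martingale differences.
Since $\vartheta>3/4$, their coefficients are square summable for $s$ close
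to $1$. So the theorem applies.

We must exclude unstable limits. The usual results for stochastic
gradients assume noise in every direction \cite{mhkc}, which
(\ref{rule}) need not supply. We use instead the centre-stable set argument
known for deterministic descent \cite{ppw,mb}, after a change of variables
that absorbs the noise.

The $X_t$ are independent, centred and bounded in every Sobolev space $H^j$
on a ball containing $\Omega^N$, and $\sum\eta_t^2<\infty$. By martingale
convergence in Hilbert space and the Sobolev embedding,
$R_t=\sum_{\tau\ge t}\eta_\tau X_\tau$ exists and tends to $0$ in $C^2$
almost surely. Fix a stimulus sequence for which this holds. The variable
$y^t=w^t+R_t(w^t)$ satisfies
\[
y^{t+1}=y^t-\eta_t\nabla E(w^t)
+\big[R_{t+1}(w^t+\eta_tf(w^t,v_t))-R_{t+1}(w^t)\big].
\]
As a function of $w^t$, the bracket has Lipschitz constant $o(\eta_t)$.

Let $w^*$ be a stationary state whose Hessian $H$ has negative eigenvalues,
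and let $-\lambda$ be the one closest to zero. Choose a small ball $W$ about
$w^*$ and a large $t_0$. If two trajectories stay in $W$ for $t\ge t_0$, the
difference $e_t$ of their variables $y^t$ obeys
\[
|e_{t+1}-(I-\eta_tH)e_t|\le\lambda\eta_t|e_t|/4 .
\]
Split $e_t=e_t^-+e_t^+$ along the negative and nonnegative eigenspaces of
$H$. If $|e_t^-|\ge|e_t^+|$, then
\[
|e_{t+1}^-|\ge(1+\lambda\eta_t/2)\,|e_t^-|\ge|e_{t+1}^+| .
\]
Since $\sum\eta_t=\infty$ and the trajectories are bounded, this is possible
only for $e_t=0$.

The values $y^{t_0}$ of all such trajectories therefore lie on a Lipschitz
graph of positive codimension. The map $w\mapsto w+R_{t_0}(w)$ is
bi-Lipschitz, so the values $w^{t_0}$ form a null set.

Each learning step is an analytic map of $\mathbb R^{dN}$. At the point
$w_1=\dots=w_N=v_t$ its derivative is $(1-\eta_t/N)I+\eta_t\kappa L$, which
is positive definite. Its Jacobian determinant is thus nonzero almost
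everywhere, and preimages of null sets are null. Countably many balls $W$
cover the unstable stationary states, and there are countably many $t_0$.
So for almost every stimulus sequence, only a null set of initial states
has an unstable limit. Fubini's theorem completes the proof. \qed

\section{Range of Validity of the Magnification Law}

Stability cannot be replaced by stationarity in Theorem~\ref{thm1}. The
state with all weights at the mean of $P$ is stationary for all parameters.

The condition on $N\sigma^d$ in (\ref{soft}) is sharp up to the logarithm.
To see this, let $\kappa=0$, $N\to\infty$ and $N\sigma^d\to0$. Let
$Q=\frac12\int P\min_i|v-w_i|^2$ be the quantization error. Clearly
$E\le Q$. For fixed $0<\varepsilon<1$,
\[
Z\le e^{-(1-\varepsilon)\min_i|v-w_i|^2/2\sigma^2}
\sum_ie^{-\varepsilon|v-w_i|^2/2\sigma^2}.
\]
The $P$-mean of the last sum is at most $CN\sigma^d\varepsilon^{-d/2}$, which
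is eventually below $1$. Jensen's inequality then gives
$E\ge(1-\varepsilon)Q$. So the minimizers of $E$ are asymptotically optimal
quantizers, and these have limit density proportional to $P^{d/(d+2)}$
\cite[Theorem~7.5]{gl}.

Theorem~\ref{thm2} needs some lower bound on $\kappa$, because for $\kappa=0$
every relabelling of a stable state is stable. Its conclusion allows a
vanishing fraction of long bonds, and it does not exclude folds or twists
of the map. Whether it holds without log-concavity remains open.

The clustering reported in \cite{cs} was observed with $100$ neurons at the
constant learning rate $0.5$, a setting that our asymptotic results do not
cover. In the regime (\ref{soft}), Theorem~\ref{thm1}(b) shows that no stable
state is clustered on the scale $\sigma$ away from the boundary, so there
optimal mapping and stability are compatible.

\end{document}
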